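# A Primal Proof of Min-Sup Duality for the Supremum of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the min-sup duality theorem of Goberna, López and Volle, including their description of the optimal set. The theorem concerns the minimization, over a closed convex subset of a separated locally convex space, of the supremum of arbitrarily many proper lower semicontinuous convex functions. It assumes that some finite non-negative combination of the functions, restricted to the set, is weakly inf-locally compact, and that the common recession directions of the data form a linear subspace. The proof consists of one separation in $\mathbb R^n$ and one compactness argument. It uses no conjugate functions, no topology on the dual space and no theory of quasicontinuity.

**Key words:** *convex infinite programming, converse strong duality, finite intersection property*

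**Mathematics Subject Classification:** *90C25; 90C48, 46N10*

## 1 Introduction

Minimax theorems on compact sets are often proved in two moves: finitely many inequalities are solved by separation, and compactness takes care of the whole system. In this note we show that the same two moves prove the min-sup theorem of Goberna, López and Volle [8, Theorem 2.4], where the constraint set need not be compact and the functions may have different domains.

Let $X$ be a real separated locally convex space, $w$ its weak topology, and $\Gamma(X)$ the class of proper lower semicontinuous convex functions on $X$. Given a non-empty family $(h_t)_{t\in T}\subset\Gamma(X)$ and a non-empty closed convex set $C\subset X$, with indicator function $\mathrm i_C$, consider

$$(P)\quad \inf_{x\in X} g(x),\qquad\text{where } g:=\mathrm i_C+h,\quad h:=\sup_{t\in T}h_t .$$

Its optimal set is denoted by $S(P)$. Let $\mathbb R_+^{(T)}$ be the cone of finitely supported non-negative functions on $T$, and let $S_T$ consist of those whose values add up to $1$. The modified Lagrangian dual of [8] is

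$$(D)\quad \sup_{\xi\in S_T}\ \inf_{x\in C}L(x,\xi),\qquad\text{where } L(x,\xi):=\sum_{t\in\operatorname{supp}\xi}\xi_th_t(x).$$

Since $L(\cdot,\xi)\le h$, we always have $\sup(D)\le\inf(P)$.

A function $\varphi$ is *$w$-inf-locally compact* if $[\varphi\le r]:=\{x:\varphi(x)\le r\}$ is $w$-locally compact for each $r\in\mathbb R$. With the subscript $\infty$ denoting recession cones and functions, the hypotheses of the theorem are

$$\mathrm i_C+\sum_{t\in\operatorname{supp}\bar\lambda}\bar\lambda_th_t\ \text{ is $w$-inf-locally compact for some }\bar\lambda\in\mathbb R^{(T)}_+,\tag{1.1}$$

$$E:=C_\infty\cap\bigcap_{t\in T}[(h_t)_\infty\le0]\ \text{ is a linear subspace.}\tag{1.2}$$

Under them, either both optimal values are $+\infty$, or $\min(P)=\sup(D)\in\mathbb R$ and $S(P)$ is the sum of a non-empty $w$-compact convex set and a finite dimensional subspace.

The proof in [8] obtains the equality of the values from a consistency theorem for infinite convex systems [7, Corollary 3]. For attainment and the form of $S(P)$, it passes to the conjugate $g^*$, which is quasicontinuous for the Mackey topology [9], and applies a subdifferentiability theorem of Moussaoui and Volle [11, Theorem III.3]. The later variant for feasible constrained problems [2, Theorem 3.1] rests on that theorem as well. For $X=\mathbb R^n$ and $E=\{0\}$, the consistency theorem goes back to Rockafellar ([12] and [13, Theorem 21.3]). None of these results is used here.

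The obstacle to a direct proof is that a zero multiplier erases the domain of its function. Because of this, the sets $C\cap[h_t\le r]$ with $r>\sup(D)$ need not have the finite intersection property.

**Example 1.1** ([8, Example 1.1]). On $C=X=\mathbb R^2$, let $h_1(x)=e^{x_2}$ and $h_2(x)=x_1+\mathrm i_{\mathbb R_+}(x_2)$. Then $\sup(D)=0$, but $[h_1\le 1/2]$ and $[h_2\le 1/2]$ are disjoint. (Condition (1.2) fails here.)

We remove the obstacle by replacing the $h_t$ with the functions

$$\theta f+(1-\theta)a,\qquad 0<\theta\le1,$$

where $f=\mathrm i_C+L(\cdot,\bar\xi)$ is fixed and $a$ runs over the continuous affine minorants of the $h_t$. These functions have supremum $g$, and they all have the same domain. Their sublevel sets above a level $\sup(D)<+\infty$ have the finite intersection property without any appeal to (1.1) or (1.2). The two hypotheses then show that the intersection is non-empty. Equality of the values, finiteness, attainment and the form of $S(P)$ all follow from this one fact.

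This choice of functions is the contribution of the note; the ingredients have precedents. The separation argument is that of Fan, Glicksberg and Hoffman [5], and the use of the finite intersection property is classical in minimax theory [4]. Replacing convex functions by affine minorants is an old device [3]. Ghitri and Hantoute [6] use strictly positive multipliers to handle the domains of finitely many functions. Lemma 2.2 below is a locally compact version of the intersection theorem [13, Corollary 21.3.2], stated for families with the finite intersection property and allowing a subspace of common recession directions. Its proof is a normalization argument in the manner of Dieudonné [1], and we claim no novelty for it.

Section 2 contains the two lemmas. Section 3 deduces the theorem (Theorem 3.1) and recovers the consistency theorem as a consequence (Corollary 3.2). The inf-max and subdifferential results of [8] are independent of its min-sup theorem and are not treated here.

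## 2 The Finite Intersection Property

We need only the following textbook facts (see [10], [14]). Closed convex sets are $w$-closed, and each $\varphi\in\Gamma(X)$ is the supremum of its continuous affine minorants. The recession cone of a non-empty closed convex set $A$ is $A_\infty=\{d:A+d\subset A\}$. The recession function of $\varphi\in\Gamma(X)$ is defined by $\operatorname{epi}\varphi_\infty=(\operatorname{epi}\varphi)_\infty$ and never takes the value $-\infty$. One has $(\mathrm i_A)_\infty=\mathrm i_{A_\infty}$, and $a_\infty$ is the linear part of $a$ when $a$ is continuous and affine. Finally, for functions in $\Gamma(X)$,

$$[\varphi\le r]_\infty=[\varphi_\infty\le0],\qquad\Big(\sum_{i=1}^n c_i\varphi_i\Big)_\infty=\sum_{i=1}^n c_i(\varphi_i)_\infty,\qquad\Big(\sup_i\varphi_i\Big)_\infty=\sup_i(\varphi_i)_\infty,\tag{2.1}$$

provided that, respectively, the sublevel set is non-empty, the $c_i$ are positive and the sum is proper, and the supremum is proper.

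Suppose that $\beta:=\sup(D)<+\infty$; the value $-\infty$ is allowed for now. Fix $\bar\xi\in S_T$ and put $f:=\mathrm i_C+L(\cdot,\bar\xi)$. Since $\inf_Xf\le\beta$, we have $f\in\Gamma(X)$. Let $\mathcal A$ be the set of continuous affine functions lying below at least one $h_t$, and define

$$\mathcal G:=\{\theta f+(1-\theta)a:\ 0<\theta\le1,\ a\in\mathcal A\},\qquad\mathcal K:=\{[k\le r]:\ k\in\mathcal G,\ \beta<r<+\infty\}.\tag{2.2}$$

Then $f\in\mathcal G\subset\Gamma(X)$, and every member of $\mathcal G$ has domain $\operatorname{dom}f$.

**Lemma 2.1.** *The family $\mathcal K$ in (2.2) has the finite intersection property, and*

$$\bigcap_{K\in\mathcal K}K=[g\le\beta],\qquad\bigcap_{K\in\mathcal K}K_\infty=E.\tag{2.3}$$

*Proof.* Take a real $r>\beta$ and functions $k_i=\theta_if+(1-\theta_i)a_i\in\mathcal G$ with $a_i\le h_{t_i}$, $i=1,\dots,n$. For the first assertion it suffices to show that $(r,\dots,r)$ belongs to the non-empty convex set

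$$U:=\{(k_1(x),\dots,k_n(x)):x\in\operatorname{dom}f\}+\mathbb R^n_+ .$$

If it does not, separation in $\mathbb R^n$ gives $\mu\ne0$ with $\sum_i\mu_iu_i\ge r\sum_i\mu_i$ for all $u\in U$. Since $U+\mathbb R^n_+\subset U$, we have $\mu\ge0$, and we may assume $\sum_i\mu_i=1$. Thus

$$\sum_i\mu_ik_i\ge r\quad\text{on }\operatorname{dom}f.\tag{2.4}$$

Writing $e_t\in S_T$ for the unit mass at $t$, set

$$\xi:=\sum_i\mu_i\big(\theta_i\bar\xi+(1-\theta_i)e_{t_i}\big)\in S_T.$$

As $r>\sup(D)$, some $x\in C$ satisfies $L(x,\xi)<r$. All the $\theta_i$ are positive, so $\operatorname{supp}\bar\xi\subset\operatorname{supp}\xi$, and therefore $x\in\operatorname{dom}f$. From $a_i\le h_{t_i}$ we get $\sum_i\mu_ik_i(x)\le L(x,\xi)<r$, contradicting (2.4).

We turn to (2.3). Taking $\theta=1$ and letting $\theta\downarrow0$ gives, pointwise on $X$,

$$\sup_{k\in\mathcal G}k=\max\Big\{f,\ \sup_{a\in\mathcal A}a\Big\}=\max\{f,h\}=g,$$

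because $f\le h$ on $C$ and $f=+\infty$ elsewhere. This proves the first equality. By (2.1),

$$(\theta f+(1-\theta)a)_\infty=\theta f_\infty+(1-\theta)a_\infty,\qquad f_\infty=\mathrm i_{C_\infty}+\sum_{t\in\operatorname{supp}\bar\xi}\bar\xi_t(h_t)_\infty,\qquad\sup_{a\in\mathcal A}a_\infty=\sup_{t\in T}(h_t)_\infty,$$

where the supremum rule is applied to each $h_t$ separately. The same computation now gives $\sup_{k\in\mathcal G}k_\infty=\mathrm i_{C_\infty}+\sup_{t}(h_t)_\infty$. Since the members of $\mathcal K$ are non-empty, $\bigcap_{K}K_\infty=\bigcap_{k}[k_\infty\le0]=E$. $\square$

The second lemma is purely geometric.

**Lemma 2.2.** *Let $\mathcal K$ be any family of closed convex subsets of $X$ with the finite intersection property. Assume that some $K_0\in\mathcal K$ is $w$-locally compact and that $V:=\bigcap_{K\in\mathcal K}K_\infty$ is a linear subspace. Then $V$ is finite dimensional, and $\bigcap_{K\in\mathcal K}K=Q+V$ for some non-empty $w$-compact convex set $Q$.*

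*Proof.* After a translation we may assume $0\in K_0$. By local compactness and the definition of the weak topology, there is a continuous linear map $\Pi:X\to\mathbb R^n$ such that

$$B:=\{x\in K_0:\|\Pi x\|\le1\}$$

is $w$-compact, the norm being Euclidean. The subspace $V\cap\ker\Pi$ lies in $B$, which contains no line. Hence $\Pi$ is injective on $V$, and $\dim V\le n$.

The closed subspace $Y:=\{x:\Pi x\perp\Pi(V)\}$ satisfies $X=Y+V$. Any intersection $A$ of members of $\mathcal K$ is invariant under translation by $V$, so

$$A=(A\cap Y)+V.\tag{2.5}$$

Let $\mathcal N$ be the family of all sets $Y\cap K_0\cap K_1\cap\dots\cap K_p$ with $K_i\in\mathcal K$. It is stable under finite intersections, and its members are non-empty by (2.5).

We claim that $\Pi$ is bounded on some $N\in\mathcal N$. Otherwise, for each pair $j=(N,m)$ with $N\in\mathcal N$ and $m\ge1$ an integer, choose $x_j\in N$ with $\rho_j:=\|\Pi x_j\|\ge m$. Direct the pairs by decreasing $N$ and increasing $m$. Since $0$ and $x_j$ belong to $K_0$, the net $(x_j/\rho_j)$ lies in $B\cap Y$. Hence a subnet converges weakly to some $d\in Y$ with $\|\Pi d\|=1$. If $K\in\mathcal K$ and $y\in K$, then eventually $x_j\in K$, and along the subnet

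$$y+d=\lim_j\big((1-\rho_j^{-1})y+\rho_j^{-1}x_j\big)\in K.$$

Thus $d\in V$. Since also $d\in Y$, we obtain $\Pi d=0$, a contradiction.

So $\|\Pi x\|\le m$ on some $N\in\mathcal N$, for some $m\ge1$. This $N$ is a $w$-closed subset of $mB$, hence $w$-compact. By the finite intersection property, the convex set $Q:=\bigcap_{N'\in\mathcal N}N'=Y\cap\bigcap_{K\in\mathcal K}K$ is non-empty and $w$-compact, and (2.5) completes the proof. $\square$

## 3 The Min-Sup Property

The two lemmas give [8, Theorem 2.4] in full.

**Theorem 3.1.** *Assume (1.1) and (1.2). Then either $\inf(P)=\sup(D)=+\infty$, or $\min(P)=\sup(D)\in\mathbb R$. If $\sup(D)<+\infty$, then $E$ is finite dimensional and $S(P)=Q+E$ for some non-empty $w$-compact convex set $Q$.*

*Proof.* If $\beta=\sup(D)$ equals $+\infty$, so does $\inf(P)$. Suppose that $\beta<+\infty$.

Choose $\bar\xi\in S_T$ so that $f=\mathrm i_C+L(\cdot,\bar\xi)$ is $w$-inf-locally compact. If $\bar\lambda\ne0$ in (1.1), take $\bar\xi=\bar\lambda/\sum_t\bar\lambda_t$. If $\bar\lambda=0$, then $C$ is $w$-locally compact and any $\bar\xi$ will do, because the sublevel sets of $f$ are $w$-closed subsets of $C$.

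The family $\mathcal K$ in (2.2) contains the $w$-locally compact sets $[f\le r]$, $r>\beta$. By Lemma 2.1 and (1.2), Lemma 2.2 applies to it with $V=E$. Hence $E$ is finite dimensional and

$$[g\le\beta]=Q+E$$

with $Q$ non-empty, convex and $w$-compact. Every point $x$ of this set satisfies

$$-\infty<g(x)\le\beta\le\inf(P)\le g(x).$$

Therefore $\min(P)=\beta\in\mathbb R$ and $S(P)=[g\le\beta]=Q+E$. $\square$

The consistency theorem on which the original proof depends ([7, Corollary 3], recalled as [8, Lemma 2.3]) now follows.

**Corollary 3.2.** *Assume (1.1) and (1.2). The system $\{x\in C;\ h_t(x)\le0,\ t\in T\}$ has a solution if and only if $\inf_{x\in C}L(x,\xi)\le0$ for every $\xi\in S_T$.*

*Proof.* The condition says that $\sup(D)\le0$. It is necessary because $\sup(D)\le\inf(P)$. If it holds, Theorem 3.1 gives $\min(P)\le0$, and any point of $S(P)$ solves the system. $\square$

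## References

[1] J. Dieudonné, Sur la séparation des ensembles convexes, *Math. Ann.* 163 (1966) 1–3.

[2] N. Dinh, M.A. Goberna, M.A. López and M. Volle, Relaxed Lagrangian duality in convex infinite optimization: reverse strong duality and optimality, arXiv:2106.09299, 2021.

[3] R.J. Duffin, Convex analysis treated by linear programming, *Math. Programming* 4 (1973) 125–143.

[4] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* 39 (1953) 42–47.

[5] K. Fan, I. Glicksberg and A.J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.* 8 (1957) 617–622.

[6] M.I.A. Ghitri and A. Hantoute, A non-convex relaxed version of minimax theorems, arXiv:2308.09111, 2023.

[7] M.A. Goberna, M.A. López and M. Volle, New glimpses on convex infinite optimization duality, *RACSAM* 109 (2015) 431–450.

[8] M.A. Goberna, M.A. López and M. Volle, Modified Lagrangian duality for the supremum of convex functions, *Pac. J. Optim.* 13 (2017) 501–514.

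[9] J.L. Joly, *Une famille de topologies et de convergences sur l'ensemble des fonctionnelles convexes*, Thesis, Grenoble, 1970.

[10] P.-J. Laurent, *Approximation et Optimisation*, Hermann, Paris, 1972.

[11] M. Moussaoui and M. Volle, Quasicontinuity and united functions in convex duality theory, *Comm. Appl. Nonlinear Anal.* 4 (1997) 73–89.

[12] R.T. Rockafellar, Helly's theorem and minima of convex functions, *Duke Math. J.* 32 (1965) 381–397.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, N.J., 1970.

[14] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
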